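# A Short Proof that Node Counting Can Take Exponential Time on Undirected Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Node Counting traverses a graph by always moving to a least visited neighbor. Szymanski and Koenig showed that, with unfavorable tie-breaking, it can need $\Omega(n^{\sqrt n})$ moves to reach the goal in an undirected tree with $n$ vertices. We give a short proof of a stronger bound in the same model: it can need $2^{n/16}$ moves, even in a tree of maximum degree six. The proof maintains one invariant, in which a parameter doubles every two passes through the tree.

## 1 Introduction

An agent that uses Node Counting to explore a graph keeps a counter at every vertex and steps to a neighbor whose counter is smallest. The method differs from Learning Real-Time A\* [Korf, 1990] only in how the counters are updated, but it does not share that method's polynomial running time. Szymanski and Koenig [1998] proved a worst-case lower bound of $\Omega(n^{\sqrt{(1/6-\epsilon)n}})$ on undirected trees. They also outlined extensions to $\Omega(n^{\sqrt{(2-\epsilon)n}})$, and hence to $\Omega(n^{\sqrt n})$. See also [Koenig and Szymanski, 1999; Koenig et al., 2001].

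Their tree is a path with leaves attached, and the number of leaves changes from level to level. Each level therefore has its own recurrences, which must be solved and compared with those of the adjacent levels to determine where the agent turns around. The induction has eleven cases and uses numerical tables for small trees. The shortest other treatment we know is that of Akash et al. [2017], who call the method LFV-v. They also vary the number of leaves, follow the degrees of the counters as polynomials in a size parameter, and state the weaker bound $\Omega(n^{\sqrt n/2})$.

We take three ideas from Szymanski and Koenig: the agent starts next to the goal and walks away from it, it passes back and forth along a path, and leaves multiply the counters on that path. The new ingredient is to join *identical* stars by paths of three vertices. This produces exact ties, which let us choose where the agent turns. We make the passes shorter and shorter, so that all stars still in use have the same counters and there are no growth rates to compare. The resulting bound $2^{n/16}$ implies all the bounds above, since $n^{\sqrt{cn}}=2^{o(n)}$ for every constant $c$.

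We use the model of [Szymanski and Koenig, 1998], shown for undirected graphs in Figure 1. The *value* $u(s)$ is the number of times the agent has left vertex $s$, so the sum of all values is the number of moves made. A move is *legal* if it leads to a neighbor of minimum value. Ties may be broken arbitrarily, and differently each time, and complexity is the worst-case number of moves. To prove a lower bound, it therefore suffices to exhibit a long sequence of legal moves that avoids the goal.

```
Set u(v) := 0 for every vertex v, and let s be the start vertex.
While s is not the goal:
    choose a neighbor s' of s with minimum u(s');
    u(s) := u(s) + 1;
    s := s'.
```

*Figure 1: Node Counting on an undirected graph*

## 2 Complexity of Node Counting

The tree $T_m$ is shown in Figure 2. It has *hubs* $g_0,\dots,g_m$, each with four leaves. For $1\le k\le m$, the hubs $g_{k-1}$ and $g_k$ are joined through three vertices $p_k,c_k,q_k$, which form *corridor* $k$. The agent starts at $g_m$, and the goal is one further vertex adjacent to $g_m$. The tree has $8m+6$ vertices and maximum degree six. We write the values of corridor $k$ as the triple $(u(p_k),u(c_k),u(q_k))$.

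```
4 leaves                4 leaves                      4 leaves
   |                       |                             |
  g_0 - p_1 - c_1 - q_1 - g_1 - ... - p_m - c_m - q_m - g_m - goal
                                                      (start)
```

*Figure 2: The tree $T_m$*

Let $0\le i<j\le m$ and $t\ge1$ be integers. We say that $P(i,j,t)$ holds if the agent is at $p_{i+1}$ and, for some integers $x,h$ and some $e\in\{0,1\}$,

- the hubs $g_i,\dots,g_j$ have value $h$, and the four leaves of each have value $x$;
- the corridors $i+1,\dots,j$ have values $(x,\ h-2t-1-e,\ x+1-e)$.

The case $e=1$ is needed only directly after the opening pass.

In the **opening pass**, the agent walks from $g_m$ to $g_0$ and visits the four leaves of every hub once each. Every one of these moves is legal, because it either enters a vertex of value $0$ or returns from a leaf. All neighbors of $g_0$ then have value $1$, and the agent moves to $p_1$. Now the hubs have value $5$, their leaves have value $1$, and the corridors have values $(1,1,1)$. Thus $P(0,m,1)$ holds, with $x=1$, $h=5$ and $e=1$.

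**Lemma 1** *If $P(i,j,t)$ holds and $j-i\ge3$, then some sequence of legal moves avoids the goal and establishes $P(i+1,j-1,2t+4)$.*

**Proof:** Put $y=x+t+2$. The agent makes one pass to the right and one to the left, without entering $g_i$ or $g_j$. The table summarizes their effect on the hubs $g_{i+1},\dots,g_{j-1}$, their leaves, and the corridors between them.

| | corridor | hub | leaf |
|---|---|---|---|
| initially | $(x,\ h-2t-1-e,\ x+1-e)$ | $h$ | $x$ |
| after the right pass | $(y-1,\ h,\ y)$ | $h+1$ | $x$ |
| after the left pass | $(y,\ h+1,\ y+1)$ | $h+4t+10$ | $y$ |

*Right pass.* The agent treats the corridors $k=i+1,\dots,j$ in turn, beginning each at $p_k$. At that time $u(g_{k-1})\ge h$ and $u(g_k)=h$. Hence every move into $c_k$ is legal as long as $u(c_k)\le h$, which will be true throughout this pass.

The agent moves to $c_k$. If $e=1$, it then goes to $q_k$ and back, which is legal because $u(q_k)=x<u(p_k)$. In either case it is now at $c_k$, and the corridor has values
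$$(x+1,\ h-2t-1,\ x+1).$$
Next it makes the tour $c_k\to q_k\to c_k\to p_k\to c_k$ exactly $t$ times. Each tour starts with $u(p_k)=u(q_k)$, is therefore legal, and adds $(1,2,1)$ to the values. The agent then uses the same tie once more to move to $q_k$. The corridor now has values $(y-1,h,y-1)$, so *both neighbors of $q_k$ have value $h$*.

If $k=j$, the pass ends here. Otherwise the agent moves to $g_k$, which raises $u(q_k)$ to $y$. It then moves to $p_{k+1}$, which raises $u(g_k)$ to $h+1$. This last move is legal because $p_{k+1}$ and the leaves of $g_k$ have value $x<y$.

*Left pass.* The agent treats the corridors $k=j,\dots,i+2$ in turn, beginning each at $q_k$. It moves $q_k\to c_k\to p_k\to g_{k-1}$. These three moves are legal because, at the respective moments,
$$u(c_k)=h\le u(g_k),\qquad u(p_k)=y-1\le u(q_k),\qquad u(g_{k-1})=h+1=u(c_k).$$
They add $(1,1,1)$ to the values of the corridor.

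The neighbors $q_{k-1}$ and $p_k$ of $g_{k-1}$ now both have value $y$, while its leaves have value $x$. The agent can therefore visit the four leaves in cyclic order, $y-x=t+2$ times each. After that, *all neighbors of $g_{k-1}$ have value $y$*. If $k>i+2$, the agent continues to $q_{k-1}$. If $k=i+2$, it turns back to $p_{i+2}$, and the pass ends. Either way, it leaves $g_{k-1}$ with value
$$h'=(h+1)+4(t+2)+1=h+4t+10.$$

The agent is now at $p_{i+2}$, and the values are those in the last row of the table. Since $h+1=h'-2(2t+4)-1$, this is $P(i+1,j-1,2t+4)$ with $y,h',0$ in place of $x,h,e$. ∎

For example, on a sufficiently long tree, repeated use of the lemma takes $(x,h,t)$ through $(1,5,1)$, $(4,19,6)$, $(12,53,16)$ and $(30,127,36)$. The lower bound follows by counting the repetitions.

**Theorem 1** *For every $n\ge14$, there is an undirected tree with $n$ vertices and maximum degree six on which Node Counting, with suitable tie-breaking, makes more than $2^{n/16}$ moves before it reaches the goal.*

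**Proof:** Let $r=\lfloor (n-14)/16\rfloor$ and $m=2r+1$. The tree $T_m$ has $16r+14\le n$ vertices. Attach any remaining vertices as a path behind the goal, where they do not affect the agent.

The opening pass establishes $P(0,2r+1,1)$. Applying Lemma 1 $r$ times gives $P(r,r+1,t)$ with $t\ge2^r$. Since $u(c_{r+1})\ge0$, the hubs $g_r$ and $g_{r+1}$ each have value $h>2t$. The agent has thus made more than $4t\ge2^{r+2}>2^{n/16}$ moves without entering the goal. ∎

In particular, the worst-case complexity of Node Counting on undirected trees is $\Omega(n^{\sqrt{cn}})$ for every constant $c>0$.

## 3 Conclusion

One invariant on a periodic tree shows that Node Counting can need $2^{\Omega(n)}$ moves. Szymanski and Koenig left the tight bound open, and Theorem 1 gives it up to the constant in the exponent. To see this, we compare adjacent values along a shortest path, an idea used in [Maftuleac et al., 2015; Akash et al., 2017].

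Consider any moment of a run on a connected simple undirected graph, and let $v$ and $w$ be adjacent. Every earlier move out of $v$ entered a neighbor whose value was then at most the present $u(w)$. Two moves into the same neighbor found different values there. Hence $u(v)\le\deg(v)\,(u(w)+1)$, and so
$$u(v)+1\le 2^{\deg(v)}\,(u(w)+1).$$
Apply this along a shortest path from $v$ to the goal, whose value is $0$. No vertex has more than three neighbors on a shortest path, so the degrees on the path sum to at most $3n$. Thus $u(v)<8^n$ for every $v$, and the run has fewer than $n8^n$ moves. The worst-case complexity on undirected graphs is therefore $2^{\Theta(n)}$.

Like the earlier lower bounds, ours depends on the choice of ties and gives no comparable bound on the expected time under random tie-breaking. Our trees have bounded degree, but that degree is six. They do not settle whether Node Counting is polynomial on grids [Koenig, 2010] or on graphs of maximum degree three [Akash et al., 2017].
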